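# Quantum Ridge Regression Revisited: Tight Query Bounds in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how many quantum queries to the entries of a data matrix are needed to solve $d$-dimensional Ridge regression to additive error $\varepsilon$. The answer is $\min\{d/\varepsilon,\ d^2/\sqrt{\varepsilon}\}$. The bound $\widetilde O(d/\varepsilon)$ also holds for running time and for every smooth convex loss. It improves on the optimal classical cost $\widetilde\Theta(d/\varepsilon^2)$ and answers a question of Chen and de Wolf. The algorithm adapts a surrogate loss from Byzantine-robust distributed learning. The matching lower bound rests on an analytic continuation argument. The same formula gives the quantum query complexity of the Lasso for $d\le 1/\varepsilon$.

## 1 Introduction

Ridge regression, or least squares over a Euclidean ball, is a basic test case for quantum speedups in learning. Classically, reading $\widetilde\Theta(d/\varepsilon^2)$ entries of the data is necessary and sufficient in high dimension (Hazan and Koren, 2012). Chen and de Wolf (2023) proved that quantum algorithms need $\Omega(d/\varepsilon)$ queries when $\varepsilon\gtrsim1/d$. They left open whether the classical dependence on $\varepsilon$ can be improved at all.

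Quantum mean estimation suggests that it can, since it reaches accuracy $\varepsilon$ with $O(1/\varepsilon)$ samples (Kothari and O'Donnell, 2023). The obstacle is the number of iterations. A budget of $\widetilde O(d/\varepsilon)$ pays for only polylogarithmically many accurate gradients, while accelerated gradient descent uses $\varepsilon^{-1/2}$ of them.

Distributed learning faces the same shortage, because every global gradient costs a round of communication. Wang, Zhang and Li (2026) take curvature from one small trusted sample and correct its loss by a linear term. The correction is a gradient aggregated coordinate by coordinate from unreliable reports. Their analysis splits the surrogate's gradient at the target parameter into an aggregation error and an increment that shrinks with the current error. The surrogate itself goes back to Shamir et al. (2014), J. Wang et al. (2017) and Jordan et al. (2019).

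We next recall related quantum work. The stochastic optimization methods of Sidford and Zhang (2023) use $\widetilde O(\min\{d^{3/2}/\varepsilon,\ d^{5/8}/\varepsilon^{3/2}\})$ stochastic gradients, each of which reads a whole row. Song et al. (2023) obtain relative error on $N$ rows with leading cost $\sqrt N d^{3/2}/\varepsilon$. Chakraborty et al. (2023) output a quantum state rather than a vector. Closest in method are Apers and Gribling (2023), who precondition quantum gradient estimates in linear programming, and a recent preprint that reuses quantum anchor estimates in zero-sum games (arXiv:2612.39580). To our knowledge, no earlier Ridge algorithm has cost linear in $d$ and subquadratic in $1/\varepsilon$.

In this paper, the trusted sample consists of $\widetilde O(1/\varepsilon)$ rows read classically, and the unreliable reports are runs of quantum mean estimation. We show that $O(\log\log(1/\varepsilon))$ rounds suffice without strong convexity, at total cost $\widetilde O(d/\varepsilon)$. We then prove that this cost is optimal down to $d\approx\varepsilon^{-1/2}$, well below the range of the known lower bound. For smaller $d$ the optimal cost is $d^2/\sqrt\varepsilon$.

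Section 2 sets up the problem, Section 3 gives the algorithm and the main theorems, and Section 4 discusses their limits. All proofs are in the supplement.

### Notations

We write $[n]=\{1,\dots,n\}$, $\mathbb B_p$ for the unit $\ell_p$-ball of $\mathbb R^d$, and $\|v\|_H^2=v^\top Hv$. A subscript $S$ selects the coordinates in a set $S$. The letters $c,C$ denote positive universal constants, and $a\lesssim b$ means $a\le Cb$. Tildes, as in $\widetilde O$, hide factors polylogarithmic in $N,d,1/\varepsilon$.

## 2 Problem Background

Let $p\in\{1,2\}$ and let $q$ be the conjugate exponent. The data $\{(x_i,y_i)\}_{i\in[N]}$ satisfy $\|x_i\|_q\le1$ and $|y_i|\le1$. For a loss $\ell$, define
$$
L(\theta)=\frac1N\sum_{i=1}^N\ell(\langle x_i,\theta\rangle,y_i),\qquad \theta^\star\in\arg\min_{\mathbb B_p}L,\qquad \mathcal E(\theta)=L(\theta)-L(\theta^\star).
$$
An *$\varepsilon$-minimizer* is a classical vector $\theta\in\mathbb B_p$ with $\mathcal E(\theta)\le\varepsilon$, where $0<\varepsilon\le1/4$. For the squared loss $(z-y)^2/4$, the case $p=2$ is Ridge and the case $p=1$ is the Lasso.

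We use the model of Chen and de Wolf (2023). A query returns one entry $x_{ij}$ or one label $y_i$, and may be made in superposition. Time counts queries, gates, classical operations, and accesses to a classically writable, quantum-readable memory. Numbers have polylogarithmically many bits, and rounding errors are ignored. Complexity is measured in the worst case over data sets of any size $N$.

## 3 Main Results

Each round combines a cheap model $\widehat L$ of the curvature with one accurate gradient. Option I estimates that gradient from single entries, and Option II estimates it from whole rows.

> **Algorithm 1: Surrogate iteration with quantum gradients**
>
> Set $\theta_0=0$. For $t=0,\dots,T-1$:
>
> 1. Form $\widehat L$.
>    - Option I: the average loss on $n$ fresh uniformly sampled rows, read in full.
>    - Option II: $\widehat L(\theta)=\theta^\top H\theta$, with $H$ computed once as in (5).
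> 2. Compute a quantum estimate $\widehat g_t$ of $\nabla L(\theta_t)$.
>    - Option I: coordinate-wise medians of scalar estimates (Proposition 3).
>    - Option II: multivariate estimation after whitening by $H$ (Proposition 4).
> 3. Let $\theta_{t+1}$ minimize over $\mathbb B_p$, approximately under Option I, the surrogate
> $$\widetilde L(\theta)=\widehat L(\theta)-\langle\nabla\widehat L(\theta_t)-\widehat g_t,\ \theta\rangle.\tag{1}$$
>
> Output $\theta_T$.

### 3.1 Ridge Regression

Here $p=2$. Primes denote derivatives in the first argument of $\ell$.

**Assumption A.** For each label $y$, the function $\ell(\cdot,y)$ is convex on $[-1,1]$. Its derivative is $1$-Lipschitz, bounded by $1$ in absolute value, and computable in time $\widetilde O(1)$.

**Assumption B.**

- (B1) Each $\ell(\cdot,y)$ is $\mu$-strongly convex on $[-1,1]$, for a constant $\mu>0$.
- (B2) Some label $y_0$ satisfies $\ell'(0,y_0)\ne0$.

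**Remark 1.** The squared loss, the pseudo-Huber loss $\sqrt{1+(z-y)^2}-1$, and the logistic loss with labels $\pm1$ satisfy both assumptions. Neither assumption restricts the design, so $L$ need not be strongly convex.

**Theorem 1.** *Under Assumption A, run Option I with a suitable $n=\widetilde O(1/\varepsilon)$ and $T=\lceil\log_2\log_2(1/\varepsilon)\rceil+1$. With probability at least $9/10$ the output is an $\varepsilon$-minimizer. The number of queries and the running time are $\widetilde O(d/\varepsilon)$.*

**Theorem 2.** *Under Assumptions A and (B1), Option II with $T=O(\mu^{-1}\log(1/\varepsilon))$ returns an $\varepsilon$-minimizer with probability at least $9/10$, using $\widetilde O(d^2/\sqrt\varepsilon)$ queries.*

**Theorem 3.** *Under Assumptions A and (B2), there are a universal $d_0$ and constants $c_\ell,\varepsilon_0>0$ depending only on $\ell$ such that the following holds. For $d\ge d_0$ and $\varepsilon\le\varepsilon_0$, any quantum algorithm that finds an $\varepsilon$-minimizer with probability at least $2/3$ on all data sets of size $\lceil100/\varepsilon^2\rceil$ makes at least*
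$$
\frac{c_\ell}{\log^{3/2}(d/\varepsilon)}\min\Big\{\frac d\varepsilon,\ \frac{d^2}{\sqrt\varepsilon}\Big\}
$$
*queries.*

**Remark 2.** The quantum query complexity of Ridge is therefore
$$\widetilde\Theta\big(\min\{d/\varepsilon,\ d^2/\sqrt\varepsilon\}\big).$$
This includes $d<d_0$. Indeed, if every $x_i=e_1$, an $\varepsilon$-minimizer estimates the mean label within $2\sqrt\varepsilon$, which takes $\Omega(1/\sqrt\varepsilon)$ queries (Nayak and Wu, 1999).

### 3.2 Lasso

Now let $p=1$. Chen and de Wolf (2023) gave an upper bound of $\widetilde O(\sqrt d/\varepsilon^2)$, and a lower bound of $\Omega(\sqrt d/\varepsilon^{3/2})$ for $d\gtrsim1/\varepsilon$. Our method determines the complexity in the complementary range.

**Theorem 4.** *The query bounds of Theorems 1 and 2 also hold for $p=1$. For the squared loss, sufficiently small $\varepsilon$ and $d\le1/\varepsilon$, the quantum query complexity is $\widetilde\Theta(\min\{d/\varepsilon,\ d^2/\sqrt\varepsilon\})$.*

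## 4 Discussion

The surrogate separates two costs that gradient descent pays together. Curvature requires only $\widetilde O(1/\varepsilon)$ rows, even classically. The classical $\varepsilon^{-2}$ arises in the linear term, where quantum mean estimation gives a quadratic saving.

In low dimension, whole rows become useful because they let the algorithm project away large noise directions. Theorem 3 shows that, in the worst case, no mixture of entry-wise and row-wise strategies beats the better of the two by more than logarithmic factors.

The results have limits. We have not optimized the logarithms or the running time of Option II, and we do not determine the complexity for small $N$. Nonsmooth losses, and tight Lasso bounds for $d>1/\varepsilon$, are outside the scope of this paper.

---

# Supplementary Material

**Organization of the Supplement.** Section A states the results we use from the literature. Section B introduces the Gaussian model behind both lower bounds. Section C contains the proofs.

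## A Definitions and Cited Results

A *sampler* for a random variable is a circuit whose measured output has that distribution. It may contain queries and other quantum subroutines.

**Fact 1** (Kothari and O'Donnell, 2023, Theorem 1.1). Given a sampler for a real variable $Y$ and an integer $m\ge1$, one can estimate $\mathbb EY$ within $\sqrt{\operatorname{Var}Y}/m$ with probability $1-\delta$. The estimate is a median of independent runs and uses the sampler $O(m\log(1/\delta))$ times. The gate overhead is polylogarithmic, and the variance need not be known.

**Fact 2** (Cornelissen et al., 2022). Let $Y\in\mathbb R^d$ be a function of a uniform index, accessible by quantum queries, and let $m\ge\log(d/\delta)$. With $\widetilde O(m)$ queries one can estimate $\mathbb EY$ within $\sqrt{\operatorname{tr}\operatorname{Cov}Y}\,\log(d/\delta)/m$ in $\ell_\infty$, with probability $1-\delta$.

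**Fact 3** (Apers and Gribling, 2023). For $A\in\mathbb R^{n\times d}$, using $\widetilde O(\sqrt{nd})$ quantum row queries one can find, with probability $0.99$, a matrix $M$ with $\frac12A^\top A\preceq M\preceq2A^\top A$.

**Fact 4** (Srebro et al., 2010, Theorem 1, followed by the AM–GM inequality). Consider a nonnegative loss with $1$-Lipschitz derivative that is bounded by $2$ on a class of predictors. Let $\mathfrak R_n$ bound the worst-case Rademacher complexity of the class. With probability $1-\delta$ over $n\ge2$ i.i.d. examples, the risk $D$ and the empirical risk $\widehat D$ of every predictor satisfy
$$D\le2\widehat D+C\big(\mathfrak R_n^2\log^3n+\log(1/\delta)/n\big).$$

For our linear predictors, $\mathfrak R_n^2\le2\log(2d)/n$ for both values of $p$.

## B A Gaussian Direction Problem

Let $k=\lfloor d/2\rfloor$. Lemma 1 provides a rank-$k$ orthogonal projection $P$ and a constant $c_0>0$ such that
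$$
(I-P)_{SS}\succeq I/10\quad\text{whenever }|S|\le c_0d.\tag{2}
$$
For $\beta,\kappa\in(0,1]$, put $\Gamma=(I-P)+\kappa^2P$. Draw $w\sim\mathcal N(0,2\beta^2P)$. Given $w$, draw the rows $z_1,\dots,z_N$ of a matrix $Z$ independently from $\mathcal N(w,\Gamma)$.

The mean lies in a subspace where the noise has size $\kappa$. By (2), however, any $c_0d$ entries of a row have noise of constant size in every direction.

**Proposition 1.** *Let $d\ge d_0$ and $N\ge2$. Suppose a quantum algorithm makes $Q$ queries, each returning a fixed finite-valued function of one entry of $Z$, and outputs $v\in\mathbb B_2$. If $\langle v,w\rangle\ge0.99\|w\|_2$ with probability at least $1/2$, then*
$$
d\lesssim\beta\left[Q\log(Nd)+\mathbf 1_{\{\kappa<1\}}\sqrt{\log N}\ \frac{Q+d^2}{\kappa\sqrt d}\right].\tag{3}
$$

## C Proofs of Main Results

**Proof Roadmap.** Theorem 1 combines a one-round bound (Proposition 2) with an entry-wise gradient estimator (Proposition 3). Theorem 2 follows from Proposition 4. These propositions cover $p=1$ as well. Section C.2 proves Proposition 1 and derives both lower bounds from it.

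### C.1 Proof of the Upper Bounds

**Proposition 2.** *Suppose Assumption A holds, and fix $\theta_t\in\mathbb B_p$. Under Option I, the following holds with probability $1-\delta$ over the sampled rows. If $\|\widehat g_t-\nabla L(\theta_t)\|_q\le\eta$ and $\theta_{t+1}$ minimizes (1) within $\eta$, then*
$$
\mathcal E(\theta_{t+1})\le6\eta+C\sqrt{\frac{\Lambda\,\mathcal E(\theta_t)}n}+\frac{C\Lambda}n,\qquad \Lambda=\delta^{-1}\log(2d)\log^3n.
$$

**Proposition 3.** *Suppose Assumption A holds. Given $\theta\in\mathbb B_p$ and $\eta,\delta\in(0,1/2)$, one can compute $\widehat g$ with $\|\widehat g-\nabla L(\theta)\|_q\le\eta$, with probability $1-\delta$, in time $(d/\eta)\operatorname{polylog}(N,d,1/\eta,1/\delta)$.*

**Proposition 4.** *Suppose Assumptions A and (B1) hold, and let $\gamma=\mu/400$ and $T=\lceil\gamma^{-1}\log(2/\varepsilon)\rceil$. Option II can be run with $\widetilde O(d^2/\sqrt\varepsilon)$ queries so that, with probability $9/10$, all rounds satisfy*
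$$\mathcal E(\theta_{t+1})\le(1-\gamma)\mathcal E(\theta_t)+\gamma\varepsilon/2.$$

**Proof of Proposition 2.** Define
$$
A(\theta)=\langle\nabla L(\theta^\star),\theta-\theta^\star\rangle,\qquad D(\theta)=\mathcal E(\theta)-A(\theta).
$$
Both are nonnegative on $\mathbb B_p$, by optimality and convexity respectively. The function $D$ is the Bregman divergence of $L$ from $\theta^\star$. Let $\widehat D$ be that of $\widehat L$, which is also that of $\widetilde L$.

Extend $\ell(\cdot,y)$ affinely outside $[-1,1]$, and put $z_i^\star=\langle x_i,\theta^\star\rangle$. Then $D$ and $\widehat D$ are the risk and empirical risk of the loss
$$z\mapsto\ell(z,y_i)-\ell(z_i^\star,y_i)-\ell'(z_i^\star,y_i)(z-z_i^\star).$$
This loss is nonnegative, $1$-smooth, and at most $2$ on $[-1,1]$. By Fact 4, with probability $1-\delta/2$,
$$
D\le2\widehat D+C\Lambda/n\quad\text{on }\mathbb B_p.\tag{4}
$$

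As in Wang, Zhang and Li (2026), split the surrogate's gradient at the target as $\nabla\widetilde L(\theta^\star)=\nabla L(\theta^\star)+e_1+e_2$, where
$$
e_1=(\nabla\widehat L-\nabla L)(\theta^\star)-(\nabla\widehat L-\nabla L)(\theta_t),\qquad e_2=\widehat g_t-\nabla L(\theta_t).
$$
The vector $e_1$ is a centered average of $n$ independent copies of $\rho_ix_i$, where $\rho_i=\ell'(z_i^\star,y_i)-\ell'(\langle x_i,\theta_t\rangle,y_i)\in[-2,2]$.

The Bregman divergence of a $1$-smooth convex function is at least half the squared difference of its derivatives. Hence $\mathbb E\rho_i^2\le2D(\theta_t)\le2\mathcal E(\theta_t)$. For $q=2$, apply Markov's inequality to $\|e_1\|_2^2$. For $q=\infty$, apply Bernstein's inequality to each coordinate. In either case, with probability $1-\delta/2$,
$$\|e_1\|_q\lesssim\sqrt{\Lambda\mathcal E(\theta_t)/n}+\Lambda/n.$$

Since $\|\theta_{t+1}-\theta^\star\|_p\le2$, approximate optimality gives
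$$
\eta\ge\widetilde L(\theta_{t+1})-\widetilde L(\theta^\star)\ge\widehat D(\theta_{t+1})+A(\theta_{t+1})-2\|e_1\|_q-2\eta.
$$
By (4), $\mathcal E=A+D\le2(A+\widehat D)+C\Lambda/n$. Thus $\mathcal E(\theta_{t+1})\le6\eta+4\|e_1\|_q+C\Lambda/n$. ∎

**Proof of Proposition 3.** Computing $z_i=\langle x_i,\theta\rangle$ exactly would cost $d$ queries per sample. We avoid this with the attribute sampling of Hazan and Koren (2012) and a multilevel scheme of the kind used by Blanchet et al. (2025).

*Step 1: inner products.* If $\theta=0$, all $z_i$ are known. Otherwise draw a coordinate $b$ with probability $\pi_b=|\theta_b|^p/\|\theta\|_p^p$. A tree of partial sums, built in time $\widetilde O(d)$, gives a sampler of cost $\widetilde O(1)$.

The variable $x_{ib}\theta_b/\pi_b$ has mean $z_i$. For $p=1$ it is bounded by $1$. For $p=2$ its second moment is at most $\|\theta\|_2^2\|x_i\|_2^2\le1$.

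Put $K=\lceil\log_2(4/\eta)\rceil$ and $\zeta=\eta/(24K)$. For each $l\in[K]$, Fact 1 gives a circuit of cost $\widetilde O(2^l)$ that maps $i$ to an estimate $\widehat z_{il}\in[-1,1]$. Its error is at most $2^{-l}$ except with probability $\zeta$. Set $\widehat z_{i0}=0$.

*Step 2: telescoping.* For uniform $i$, define $Y_{j0}=x_{ij}\ell'(0,y_i)$ and, for $l\in[K]$,
$$
Y_{jl}=x_{ij}\operatorname{clip}_l\big(\ell'(\widehat z_{il},y_i)-\ell'(\widehat z_{i,l-1},y_i)\big),
$$
where $\operatorname{clip}_l$ projects onto $[-3\cdot2^{-l},3\cdot2^{-l}]$. With $s_j^2=N^{-1}\sum_ix_{ij}^2$, we have $\mathbb EY_{jl}^2\le9\cdot4^{-l}s_j^2$.

Given $i$, clipping acts with probability at most $2\zeta$ and changes its argument by at most $2$. Without clipping, the expectations telescope. Since $\mathbb E|x_{ij}|\le s_j$,
$$
\Big|\sum_{l=0}^K\mathbb EY_{jl}-\nabla_jL(\theta)\Big|\le s_j(2^{-K}+2\zeta+4K\zeta)\le s_j\eta/2.
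$$

*Step 3: aggregation.* Estimate each $\mathbb EY_{jl}$ by Fact 1, with $m_l=\lceil6(K+1)2^{-l}/\eta\rceil$ and failure probability $\delta/(d(K+1))$. Each estimate has error at most $s_j\eta/(2(K+1))$ and costs $\widetilde O(m_l2^l)=\widetilde O(1/\eta)$.

Let $\widehat g_j$ be the sum of these estimates over $l$. Then $|\widehat g_j-\nabla_jL(\theta)|\le\eta s_j$ for all $j$. The normalization of the rows gives $\|(s_j)_j\|_q\le1$. ∎

**Proof of Proposition 4.** The pairing of Facts 2 and 3 follows Apers and Gribling (2023). Let $\Sigma=N^{-1}\sum_ix_ix_i^\top$ and $\Sigma_\varepsilon=\Sigma+\varepsilon I$. For uniform $i$, the matrix $\Sigma_\varepsilon^{-1/2}(x_ix_i^\top+\varepsilon I)\Sigma_\varepsilon^{-1/2}$ has mean $I$ and norm at most $1+d/\varepsilon$.

Sample $n'=O(d\varepsilon^{-1}\log(2d))$ row indices, and let $\widehat\Sigma$ be the second-moment matrix of those rows. By the matrix Chernoff inequality, $\frac12\Sigma_\varepsilon\preceq\widehat\Sigma+\varepsilon I\preceq2\Sigma_\varepsilon$ with probability $0.99$. Fact 3 gives a factor-two approximation $M$ of $\widehat\Sigma$ with $\widetilde O(d/\sqrt\varepsilon)$ row queries. Then
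$$
H=4(M+\varepsilon I)\quad\text{satisfies}\quad\Sigma_\varepsilon\preceq H\preceq16\Sigma_\varepsilon.\tag{5}
$$

Put $g=\nabla L(\theta_t)$ and $\eta^2=\gamma\varepsilon/4$. The vector $H^{-1/2}x_i\ell'(\langle x_i,\theta_t\rangle,y_i)$ has mean $H^{-1/2}g$ and expected squared norm at most $\operatorname{tr}(H^{-1}\Sigma)\le d$. Apply Fact 2 with $\ell_\infty$-accuracy $\eta/\sqrt d$ and $\delta=1/(20T)$. This yields $\|\widehat g_t-g\|_{H^{-1}}\le\eta$ with $\widetilde O(d/\eta)$ row queries. A row query costs $O(d)$ entry queries, which gives the stated total.

For every $\Delta$, we have $|\langle\widehat g_t-g,\Delta\rangle|\le(\eta^2+\|\Delta\|_H^2)/2$. Smoothness then gives
$$
L(\theta_t+\Delta)-L(\theta_t)\le\langle\widehat g_t,\Delta\rangle+\|\Delta\|_H^2+\eta^2/2.
$$
Update (1) minimizes the right side over feasible $\Delta$. Comparing with $\gamma\Delta^\star$, where $\Delta^\star=\theta^\star-\theta_t$, we obtain
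$$
\mathcal E(\theta_{t+1})\le\mathcal E(\theta_t)+\gamma\langle g,\Delta^\star\rangle+\tfrac32\gamma^2\|\Delta^\star\|_H^2+\eta^2.
$$
By (B1), $\langle g,\Delta^\star\rangle\le-\mathcal E(\theta_t)-\frac\mu2\|\Delta^\star\|_\Sigma^2$. By (5), $\frac32\|\Delta^\star\|_H^2\le24\|\Delta^\star\|_\Sigma^2+96\varepsilon$. The claim follows because $24\gamma\le\mu/2$ and $96\gamma\le1/4$. ∎

**Proof of Theorems 1 and 2, and of the upper bounds in Theorem 4.** Note that $\mathcal E(0)\le1$. For Option II, Proposition 4 gives $\mathcal E(\theta_T)\le e^{-\gamma T}+\varepsilon/2\le\varepsilon$.

For Option I, take $\eta=\varepsilon/24$. In each round, allow failure probability $\delta=1/(30T)$ for each of the sample, the gradient and the minimization. For a sufficiently large $n=\widetilde O(1/\varepsilon)$, Propositions 2 and 3 show that $b_t=\mathcal E(\theta_t)/\varepsilon$ satisfies
$$b_{t+1}\le\tfrac12+\tfrac14\sqrt{b_t}.$$
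Hence $\max\{b_{t+1},1\}\le\sqrt{\max\{b_t,1\}}$. It follows that $b_{T-1}\le2$ and $b_T<1$. Each round uses $n(d+1)+\widetilde O(d/\eta)=\widetilde O(d/\varepsilon)$ queries.

It remains to bound the time for minimizing (1) when $p=2$. Add $\eta\|\theta\|_2^2/2$ to the objective and solve within $\eta/2$. The new objective is an average of $n$ convex $1$-smooth functions plus an $\eta$-strongly convex term, whose proximal map on $\mathbb B_2$ costs $O(d)$. Proximal SVRG (Xiao and Zhang, 2014) reaches expected error $\eta\delta/2$ in $O((n+1/\eta)\log(1/(\eta\delta)))$ steps of cost $O(d)$. Markov's inequality completes the proof. ∎

### C.2 Proof of the Lower Bounds

**Proof Sketch.** We move the mean along a random line and track the probability that the output aligns with that line. This probability is exponentially small on an interval and of constant size at a nearby point. An algorithm with few queries makes it nearly an analytic function of slow growth, and such a function cannot do both. The outline resembles the polynomial method of Klauck et al. (2007). The main new step is to continue lightly and heavily queried rows into the complex plane in different ways.

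**Proof of Proposition 1.**

*Step 1: interpolation.* Let $\xi,\sigma\sim\mathcal N(0,P)$ be independent. For real $t$, run the algorithm on rows drawn from $\mathcal N(w_t,\Gamma)$, where $w_t=\beta(\xi+t\sigma)$. Call $\sigma$ *regular* if $0<\|\sigma\|_2\le\sqrt d$ and $\|\sigma\|_\infty^2\le2\log(200d)$. Define
$$F(t)=\mathbb P\big(\sigma\text{ is regular and }\langle v,\sigma\rangle\ge\sqrt k/2\big).$$

At $t=1$ the input has the law in the proposition. For large $d$, with probability at least $0.9$, the vector $\sigma$ is regular, $\|\sigma\|_2\le1.01\sqrt k$, and $\langle\sigma,w_1\rangle\ge0.7\sqrt k\,\|w_1\|_2$. A successful output lies within $\sqrt{0.02}$ of $w_1/\|w_1\|_2$. Therefore
$$F(1)\ge0.4.\tag{6}$$

For $|t|\le1/8$, write $\sigma=\frac t{1+t^2}(\xi+t\sigma)+\sigma'$. The vector $\sigma'\sim\mathcal N(0,P/(1+t^2))$ is independent of $w_t$, and hence of $v$. The first summand has norm at most $\sqrt k/4$ except with probability $e^{-k/2}$. Also $\mathbb P(\langle v,\sigma'\rangle\ge\sqrt k/4)\le e^{-k/32}$. Thus
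$$F(t)\le2e^{-k/32}\qquad(|t|\le1/8).\tag{7}$$

*Step 2: an approximation of $F$.* Fix $\xi$ and a regular $\sigma$. Let $f(Z)\in[0,1]$ be the probability that $\langle v,\sigma\rangle\ge\sqrt k/2$ on input $Z$. Put
$$h=\frac{\kappa}{\sqrt2\,\beta\|\sigma\|_2},\qquad\Gamma'=\Gamma-\beta^2h^2\sigma\sigma^\top.$$
Since $\Gamma\succeq\kappa^2I$, we have $\Gamma'\succeq\Gamma/2$. The rows can therefore be generated as
$$
z_i=z_i'+\beta\xi+\beta(t+hu_i)\sigma,\qquad z_i'\sim\mathcal N(0,\Gamma'),\quad u_i\sim\mathcal N(0,1),
$$
with all variables independent.

Use Lemma 2 to write the density of $u_i$ as $\sum_{r\ge1}\varphi_r$. For $\mathbf r=(r_1,\dots,r_N)$, let $F_{\mathbf r}(t)$ be the integral of $f$ when each $u_i$ has the signed density $\varphi_{r_i}$. Put
$$a_{\mathbf r}=\prod_i\|\varphi_{r_i}\|_1,\qquad|\mathbf r|=\sum_i(r_i-1).$$
For real $t$ we have $|F_{\mathbf r}(t)|\le a_{\mathbf r}$. Lemma 2 gives $\sum_{\mathbf r}a_{\mathbf r}e^{|\mathbf r|}\le(1+\frac1{2N})^N\le2$. Define
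$$
G(t)=\mathbb E_{\xi,\sigma}\Big[\mathbf 1_{\{\sigma\text{ regular}\}}\sum_{|\mathbf r|\le d}F_{\mathbf r}(t)\Big].
$$
Then
$$|G(t)|\le2,\qquad|G(t)-F(t)|\le2e^{-d}\qquad(t\in\mathbb R).\tag{8}$$

*Step 3: growth in the strip $|\operatorname{Im}t|\le2/\beta$.* By Lemma 3, $f$ is a sum of at most $(Nd+1)^{2Q}$ functions, each bounded by $1$ and depending on at most $2Q$ entries. Fix one of them, and fix $\mathbf r$ with $|\mathbf r|\le d$. Let $S_i$ be the set of entries that the function uses in row $i$. Call the row *heavy* if $\kappa<1$ and $|S_i|>c_0d$, and *light* otherwise.

For a light row, $\Gamma'_{S_iS_i}\succeq I/20$, by (2) or because $\Gamma=I$. Hold $u_i$ fixed and let $t$ be complex in the mean of the Gaussian density of $(z_i)_{S_i}$. A Gaussian density with covariance $V$ and imaginary mean shift $b$ has $L^1$-norm $\exp(b^\top V^{-1}b/2)$. Here $b=\beta(\operatorname{Im}t)\sigma_{S_i}$. After integrating over $u_i$, the complex measure of these entries has total variation at most
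$$\|\varphi_{r_i}\|_1\exp\big(40|S_i|\,\|\sigma\|_\infty^2\big).$$

For a heavy row, substitute $u_i'=u_i+t/h$. The row is then a function of $(z_i',u_i')$ that does not involve $t$, and $u_i'$ has signed density $\varphi_{r_i}(\cdot-t/h)$. Let $t$ be complex in this density. By Lemma 2, the total variation is at most
$$
\|\varphi_{r_i}\|_1\exp\big(2r_i\Omega|\operatorname{Im}t|/h\big)\le\|\varphi_{r_i}\|_1\exp\big(6r_i\Omega\sqrt d/\kappa\big).
$$

Both extensions agree with the original measures for real $t$. The integral against their product is analytic in $t$, by Fubini's and Morera's theorems. Now $\sum_i|S_i|\le2Q$, and
$$\sum_{i\text{ heavy}}r_i\le\frac{2Q}{c_0d}+d.$$
Multiply the bounds over rows, sum over the functions from Lemma 3 and over $\mathbf r$, and average over $\xi,\sigma$. It follows that $G$ extends analytically to the strip, with $|G|\le2e^{J}$ there, where
$$
J=C\left[Q\log(Nd)+\mathbf 1_{\{\kappa<1\}}\sqrt{\log N}\ \frac{Q+d^2}{\kappa\sqrt d}\right].
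$$

*Step 4: conclusion.* By (8) and Hadamard's three-lines theorem, $|G(t)|\le2\exp(J\beta|\operatorname{Im}t|/2)$. In particular, $|G|\le2e^{\beta J}$ on the disc $|t|\le2$. By (6)–(8), $|G(1)|\ge1/4$, while $|G|\le4e^{-k/32}$ on the segment $[-1/8,1/8]$.

Let $\omega>0$ be the harmonic measure of this segment, seen from the point $1$, in the disc with the segment removed. It is a universal constant. Subharmonicity of $\log|G|$ gives
$$
\log\tfrac14\le\omega\log(4e^{-k/32})+(1-\omega)\log(2e^{\beta J}).
$$
Hence $\omega k/32\le\beta J+\log16$, which implies (3) for large $d$. ∎

In the two reductions below, we clip entries to $[-1,1]$, stop the solver after $Q$ queries, and scale its output into the unit ball. These conventions matter only when the random data set is invalid or the solver fails. We also use that, for large $d$, with probability at least $0.99$,
$$\beta\sqrt d/2\le\|w\|_2\le2\beta\sqrt d.\tag{9}$$

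**Proof of Theorem 3.** Let $a=-\ell'(0,y_0)$. We may assume $a>0$, by negating the rows otherwise. Assumption A gives
$$0\le\ell(z,y_0)-\ell(0,y_0)+az\le z^2/2.\tag{10}$$
Choose
$$
N=\lceil100/\varepsilon^2\rceil,\quad R=10\sqrt{d\log N},\quad\beta=\frac{30000\,\varepsilon R}{a\sqrt d},\quad\kappa^2=\min\{1,\varepsilon d\}.
$$
For small $\varepsilon_0$ we have $\beta\le1$. Give the solver the rows $x_i=z_i/R$, all with label $y_0$.

Write $\bar x$ for the average row, $\widehat w=w/\|w\|_2$, and $W=\|w\|_2/R$. Under (9), $15000\varepsilon/a\le W\le60000\varepsilon/a$, so $W^2\le\varepsilon$ for small $\varepsilon_0$. Given such a $w$, each of the following holds with probability at least $0.99$:

- All rows satisfy $\|x_i\|_2\le1$, by Gaussian concentration.
- $\|\bar x-w/R\|_2\le\varepsilon$, since the expected square is at most $1/N$.
- $N^{-1}\sum_i\langle x_i,\widehat w\rangle^2\le200\varepsilon$, since the expectation is $\kappa^2/R^2+W^2\le2\varepsilon$.

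On these events, an $\varepsilon$-minimizer $v$ satisfies $L(v)\le L(\widehat w)+\varepsilon$. By (10),
$$-a\langle\bar x,v\rangle\le-a\langle\bar x,\widehat w\rangle+101\varepsilon.$$
Hence $W\langle\widehat w,v\rangle\ge W-103\varepsilon/a\ge0.99W$. The solver therefore meets the hypothesis of Proposition 1 with probability at least $0.96\cdot\frac23>\frac12$.

Substituting into (3) gives
$$
d\le C_a\,\varepsilon\sqrt{\log(1/\varepsilon)}\left[Q\log(d/\varepsilon)+\sqrt{\log(1/\varepsilon)}\ \frac{Q+d^2}{d\sqrt\varepsilon}\right].\tag{11}
$$
The term containing $d^2$ contributes $C_ad\sqrt\varepsilon\log(1/\varepsilon)$, which is at most $d/2$ for small $\varepsilon_0$. Solving for $Q$ proves the theorem. ∎

**Proof of the lower bound in Theorem 4.** Remark 2 covers $d<d_0$. Otherwise choose
$$
N=\lceil\varepsilon^{-5}\rceil,\quad R=10\sqrt{\log N},\quad\beta=20000\,\varepsilon R,\quad\kappa^2=2R\beta d.
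$$
We may assume $\kappa\le1$. If it is larger, use only $\lfloor1/(2R\beta)\rfloor$ columns and fill the rest with zeros. Since $d\le1/\varepsilon$, this loses only a logarithmic factor.

Give the solver the rows $x_i=z_i/R$, all with label $1$. Condition on a $w$ satisfying (9), so that $\|w\|_2\le\kappa$. The population objective $L_w(\theta)=\mathbb E(1-\langle z_1,\theta\rangle/R)^2$ has unconstrained minimizer
$$\theta^\circ=\frac{Rw}{\kappa^2+\|w\|_2^2}.$$
This vector satisfies $\|\theta^\circ\|_1\le2R\beta d/\kappa^2=1$ and $\|\theta^\circ\|_2\ge R\|w\|_2/(2\kappa^2)$. Moreover,
$$L_w(\theta)-L_w(\theta^\circ)\ge\kappa^2\|\theta-\theta^\circ\|_2^2/R^2.$$

With probability $0.99$, all $|x_{ij}|\le1$. By Chebyshev's inequality, all first and second empirical moments are within $\varepsilon/3$ of their means, except with probability $O(d^2/(N\varepsilon^2))=O(\varepsilon)$. On these events $|4L-L_w|\le\varepsilon$ on $\mathbb B_1$. An $\varepsilon$-minimizer $\widehat\theta$ then has $L_w(\widehat\theta)-L_w(\theta^\circ)\le6\varepsilon$, so
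$$
\frac{\|\widehat\theta-\theta^\circ\|_2^2}{\|\theta^\circ\|_2^2}\le\frac{24\varepsilon\kappa^2}{\|w\|_2^2}\le\frac{192\,\varepsilon R}\beta<0.01.
$$
Thus $v=\widehat\theta/\|\widehat\theta\|_2$ meets the hypothesis of Proposition 1. Since $\kappa^2\ge\varepsilon d$, inequality (11) follows as before. ∎

### C.3 Technical Lemmas

The first lemma is a standard property of random subspaces, in the spirit of Kashin (1977).

**Lemma 1.** *There is $c_0>0$ such that, for all large $d$, some rank-$\lfloor d/2\rfloor$ orthogonal projection satisfies (2).*

**Proof.** Choose $P$ uniformly at random. For a fixed unit vector $u$, concentration on the sphere gives $\mathbb P(\|Pu\|_2>0.8)\le e^{-cd}$. Put $s=\lfloor c_0d\rfloor$, and take a $1/8$-net of the unit sphere on each support of size $s$.

The nets contain at most $\binom ds17^s$ points in total, which is less than $e^{cd}$ for small $c_0$. Hence some $P$ satisfies the bound at every net point. For this $P$, every $s$-sparse unit vector has $\|Pu\|_2^2\le(0.8\cdot8/7)^2<0.9$. ∎

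**Lemma 2.** *For $N\ge2$ there is $\Omega\lesssim\sqrt{\log N}$ such that the standard normal density has an $L^1$ expansion $\varphi=\sum_{r\ge1}\varphi_r$ into entire functions satisfying*
$$
\sum_{r\ge1}e^{r-1}\|\varphi_r\|_1\le1+\frac1{2N},\qquad\|\varphi_r(\cdot+\zeta)\|_1\le e^{2r\Omega|\operatorname{Im}\zeta|}\|\varphi_r\|_1\quad(\zeta\in\mathbb C).
$$

**Proof.** Let $\chi$ equal $1$ on $[-1,1]$, vanish outside $[-2,2]$, and be linear in between. Define $\psi_r$ by its Fourier transform $e^{-\nu^2/2}\chi(\nu/(r\Omega))$. Put $\psi_0=0$ and $\varphi_r=\psi_r-\psi_{r-1}$.

By Cauchy–Schwarz and Plancherel, $\|g\|_1\lesssim\|\widehat g\|_2+\|\widehat g\,'\|_2$. The transform of $\varphi-\psi_r$ vanishes for $|\nu|\le r\Omega$. For $\Omega\ge1$, it and its derivative are bounded by $(1+|\nu|)e^{-\nu^2/2}$. Hence $\|\varphi-\psi_r\|_1\lesssim e^{-r^2\Omega^2/4}$ for $r\ge1$. Taking $\Omega=C\sqrt{\log N}$ gives the first inequality.

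The transform of $\varphi_r$ is supported in $[-2r\Omega,2r\Omega]$. The second inequality is therefore the Plancherel–Pólya inequality for integrable functions of exponential type $2r\Omega$ (Boas, 1954, Section 6.7). ∎

**Lemma 3.** *For a $Q$-query algorithm, the probability of any output event is a sum of at most $(Nd+1)^{2Q}$ functions of $Z$. Each has modulus at most $1$ and depends on at most $2Q$ entries.*

**Proof.** Defer all measurements to the end. The query operator is $\sum_e|e\rangle\langle e|\otimes U_e$, where the unitary $U_e$ depends only on entry $e$. One extra index accounts for idle queries and for the constant labels.

Expanding all $Q$ queries writes the final state as a sum of $(Nd+1)^Q$ vectors $\psi_{\mathbf e}$. Each has norm at most $1$ and depends on at most $Q$ entries. If $\Pi$ is the projection for the event, its probability is $\sum_{\mathbf e,\mathbf e'}\langle\psi_{\mathbf e},\Pi\psi_{\mathbf e'}\rangle$. ∎
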